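\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\id}{\mathrm{id}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\eps}{\varepsilon}

\title{Conformal Prediction under Unknown Label Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets calibrated on noisy labels need not cover the clean label. Existing remedies require the noise distribution, clean data or a well-fitted model, or else they inflate the sets by an amount which does not vanish. We determine exactly when none of this is needed, for class-conditional noise in classification and additive noise in regression. Call noise \emph{memoryless} if it is a Huber contamination in which a corrupted label runs the same risk of being corrupted again, or a limit of such contaminations. Examples are uniform, hierarchical, Laplace and exponential noise of any strength. We construct one procedure which has finite-sample clean coverage under all memoryless noise and whose sets are asymptotically no larger than the smallest sets covering the observed label. Conversely, every other noise channel makes these two properties incompatible at some coverage level, even if the only alternative to that channel is the absence of noise. Our method can be wrapped around an arbitrary score. For $K$ roughly balanced classes and $n$ observations it costs $\sqrt{K/n}$ up to logarithmic factors, and this rate is optimal.
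\end{abstract}

\section{Introduction}

Conformal prediction \cite{vgs} turns a fitted model into prediction sets with a finite-sample coverage guarantee, whatever the quality of the model. The guarantee concerns labels of the kind used for calibration. If these are noisy, it says nothing directly about the clean label, which is usually the one of interest.

Clarkson, Xu, Cucuringu, Swan and Reinert \cite{clarkson} study this problem in Huber's contamination model \cite{huber}. They find that split conformal prediction often over-covers the clean label, and prove that it does so under a stochastic dominance condition. They also introduce a correction, Contamination Robust Conformal Prediction (CRCP), for classification with known noise. The dominance condition involves the unobserved clean labels, and the authors point out that knowledge of the noise level is an unrealistic assumption. Related work faces the same choice between an assumption on the model \cite{einbinder,leclerc}, outside information on the noise \cite{sesia,bortolotti,penso}, and a worst-case bound which loses a fixed amount of coverage \cite{barber}.

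This paper asks when that choice can be avoided. We observe one noisy label per calibration point. The noise, the data distribution and the quality of the model are all unknown. Since the labels might be clean, a valid procedure must cover the observed label, and so it cannot improve on the smallest sets which do this. For which kinds of noise can it cover the clean label too, at no further cost?

The answer is the class of \emph{memoryless} channels of Definition \ref{def:memoryless}. These channels are known in other fields as doubly stochastic inverse $M$-matrices and as geometrically infinitely divisible laws. Our contributions are the following.

\begin{itemize}[noitemsep,topsep=3pt,leftmargin=*]
\item We give an exact characterisation (Theorem \ref{thm:main}). A single procedure of asymptotically optimal size is valid at every sample size under all memoryless channels. No other channel can be accommodated at all coverage levels. For Gaussian noise, every valid procedure of optimal size can have clean coverage close to zero (Proposition \ref{prop:gauss}).
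\item We devise \emph{Noise-Oblivious Conformal Prediction} (NOCP), which repairs an arbitrary score by a random relabelling or shift (Theorems \ref{thm:class} and \ref{thm:reg}). For roughly balanced classes its cost is $\sqrt{K/n}$ up to logarithms, which is the order of the CRCP correction for known uniform noise. We prove a matching lower bound. If part of the noise is known, NOCP removes that part and remains valid under the rest.
\item For arbitrary additive outliers, or arbitrary doubly stochastic label noise, of rate $\eps$, the same procedure loses only $O(\eps^2)$ in coverage. The bounds in \cite{barber,clarkson} lose order $\eps$, and standard split conformal prediction can lose that much.
\item As a tool, we show how to sample exactly from a Gibbs distribution whose energy is an unknown population mean, with a sample size which does not depend on the number of states (Lemma \ref{lem:gibbs}).
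\end{itemize}

Section \ref{sec:setup} introduces the model and memoryless noise. Section \ref{sec:theory} states the characterisation and proves the basic coverage inequality and the necessity part. NOCP is developed in Section \ref{sec:nocp}. A fuller comparison with earlier work is deferred to Section \ref{sec:discussion}, and the Appendix contains the remaining proofs.

\section{Prediction Sets from Noisy Labels}\label{sec:setup}

Let $\mathcal X$ be a standard Borel space. In \emph{classification}, $\mathcal Y=[K]=\{1,\dots,K\}$ carries counting measure and $G$ is the group of permutations of $[K]$. In \emph{regression}, $\mathcal Y=\R^d$ carries Lebesgue measure and $G=\R^d$ acts by translation. We write $dy$ for the measure, $gy$ for the action and $\id$ for the neutral element. Throughout, $n\ge2$ and $\alpha\in(0,1/2]$.

The clean pairs $(X_i,Y_i)$, $i\le n+1$, are i.i.d.\ from an arbitrary law $\pi$. We observe $(X_i,\tilde Y_i)$, $i\le n$, with common law $\tilde\pi$. Each $\tilde Y_i$ is obtained from $Y_i$ by an independent use of a \emph{channel} $T$ which does not depend on $X_i$. In classification, $T$ is any stochastic matrix, with $T_{yj}=\P(\tilde Y=j\mid Y=y)$. In regression, $T$ adds independent noise with an arbitrary law. A law $\nu$ on $G$ \emph{represents} $T$ if we can take
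\[
\tilde Y=\xi Y,\qquad \xi\sim\nu\text{ independent of }(X,Y).
\]
Every regression channel has this form. By Birkhoff's theorem, a classification channel has it if and only if it is doubly stochastic.

A \emph{procedure} computes a function $\hat\phi_n:\mathcal X\times\mathcal Y\to[0,1]$ from the observations and auxiliary randomness. The prediction set $\widehat C_n(x)$ contains $y$ with probability $\hat\phi_n(x,y)$. For instance, split conformal prediction with a score $S$ uses the sets
\[
C_q(x)=\{y:S(x,y)\le q\},
\]
where $q$ is the $\lceil(1-\alpha)(n+1)\rceil$th smallest calibration score. We identify sets with their indicators and allow scores to take the value $+\infty$. A procedure is \emph{valid under $T$} if
\[
\P\big(Y_{n+1}\in\widehat C_n(X_{n+1})\big)\ge1-\alpha\qquad\text{for every clean law }\pi .
\]
Following \cite{sadinle}, we measure sets by their average size. With $\pi_X$ the law of $X$, put
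\[
\size(\phi)=\iint\phi(x,y)\,dy\,\pi_X(dx),\qquad
L_\alpha(\tilde\pi)=\inf\Big\{\size(\phi):\int\phi\,d\tilde\pi\ge1-\alpha\Big\}.
\]
If a procedure is valid in the absence of noise, then $\E\hat\phi_n$ is admissible in this infimum, so $\E\size(\hat\phi_n)\ge L_\alpha(\tilde\pi)$. We call a sequence of procedures \emph{efficient} if
\[
\size(\hat\phi_n)\le L_\alpha(\tilde\pi)+o_{\P}(1)\qquad\text{for every law $\tilde\pi$ of the observations.}
\]

In Huber's model a label is corrupted once, with probability $\eps$. We let the corrupted label face the same risk again.

\begin{definition}\label{def:memoryless}
A law on $G$ is \emph{compound geometric} if it is the law of a product $\zeta_1\cdots\zeta_N$, where the $\zeta_i$ are i.i.d., $N$ is independent of them, and $\P(N=k)=(1-\eps)\eps^k$ for $k\ge0$ and some $\eps\in[0,1)$. A law is \emph{memoryless} if it is a total variation limit of compound geometric laws. A channel is memoryless if it is represented by a memoryless law.
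\end{definition}

Neither $\eps$ nor the law of $\zeta_1$ is restricted. In classification, compound geometric laws give exactly the matrices $(1-\eps)(I-\eps Q)^{-1}$ with $Q$ doubly stochastic. It follows that an invertible $T$ is memoryless if and only if it is doubly stochastic and $T^{-1}$ has no positive entry off the diagonal.

\begin{example}[Laplace and Exponential Noise]\label{ex:levy}
Let $\nu$ be the law of a L\'evy process on $G$ at an independent exponential time of mean one. For $t\in(0,1)$, such a time is a geometric sum of exponential times of mean $t$. Hence $t\delta_{\id}+(1-t)\nu$ is compound geometric, and letting $t\to0$ shows that $\nu$ is memoryless. Brownian motion gives Laplace noise. A pure drift gives exponential noise, so memoryless noise need not be centred.

All scale mixtures of centred Laplace laws on $\R$ are of this form too. Their characteristic function $\varphi(\omega)$ is a Stieltjes function of $\omega^2$, and the reciprocal of a nonzero Stieltjes function is a Bernstein function \cite[Theorem 7.3]{ssv}. Thus $1/\varphi-1$ is the L\'evy exponent of a subordinated Brownian motion.
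\end{example}

\begin{example}[Uniform and Hierarchical Noise]\label{ex:hier}
Take successively coarser partitions of $[K]$, indexed by $j=1,\dots,k$. Keep the label with probability $\eps_0$, and with probability $\eps_j$ redraw it uniformly from its block in the $j$th partition. This channel is memoryless. If $\eps_0>0$, apply Example \ref{ex:levy} to the process which shuffles all blocks of the $j$th partition at rate $r_j$, where $(1+\sum_{i>j}r_i)^{-1}=\sum_{i\le j}\eps_i$. The case $\eps_0=0$ is a limit. In particular, the uniform noise of \cite{clarkson,penso} is memoryless at every level.
\end{example}

\begin{example}[Diffuse Outliers]\label{ex:huber}
Let $\nu=(1-\eps)\delta_{\id}+\eps\mu$, with $\tau=\eps/(1-\eps)<1$, and suppose that $\tau\mu^{*2}\le\mu$. Then
\[
\vartheta=\sum_{k\ge0}\tau^{2k+1}\mu^{*2k}*(\mu-\tau\mu^{*2})
\]
is a nonnegative measure of mass $\eps$, and $\nu*(\delta_{\id}-\vartheta)=(1-\eps)\delta_{\id}$. So $\nu=(1-\eps)\sum_k\vartheta^{*k}$ is compound geometric. This covers centred Cauchy outliers on $\R$ of any scale when $\eps\le1/3$.

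The same calculation applies to $T=(1-\eps)I+\eps Q$ if $Q$ is doubly stochastic and the entries within each column differ by a factor of at most $1/\tau$. Memoryless channels therefore have nonempty interior among the doubly stochastic matrices.
\end{example}

\section{Conformal Prediction under Unknown Contamination}\label{sec:theory}

Our main result holds both in classification and in regression.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\alph*),noitemsep]
\item For every $\alpha\in(0,1/2]$ there is an efficient sequence of procedures which is valid, for every $n$, under all memoryless channels simultaneously.
\item If a channel $T$ is not memoryless, then for some $\alpha\in(0,1/2]$ no efficient sequence of procedures is valid both under $T$ and in the absence of noise. This remains true if validity is required only in the limit $n\to\infty$, for each fixed clean law.
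\end{enumerate}
\end{theorem}

The procedures in (a) know nothing about the channel, while those in (b) may be designed for $T$. Part (b) is proved in Subsection \ref{sec:necessity}. Part (a) follows from the results of Section \ref{sec:nocp}, as shown in the Appendix.

\subsection{Coverage}

For a law $\nu$ on $G$, let $\eps=1-\nu(\{\id\})$ and define
\begin{equation}\label{eq:chi}
\chi(\nu)=\begin{cases}
1&\text{if $\nu$ is memoryless},\\
1-\eps^2/(1-\eps)^2&\text{if $\nu$ is not memoryless and }\eps<1/2,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
The next lemma says that a selection which favours high noisy values does at least as well on the clean values. Its memoryless case is a form of the classical maximum principle for resolvents; compare \cite{hunt,brezis}.

\begin{lemma}\label{lem:max}
Let $G$ act measurably on the right on a $\sigma$-finite measure space $\Omega$, preserving the measure. Let $f:\Omega\to[0,1]$ be integrable, and put $u(z)=\E f(z\xi)$ with $\xi\sim\nu$. If $\psi:[0,1]\to[0,\infty)$ is continuous and nondecreasing, then
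\[
\int\psi(u)\,f\ \ge\ \chi(\nu)\int\psi(u)\,u .
\]
\end{lemma}

\begin{proof}
Write $w=\psi(u)$ and $\Psi(x)=\int_0^x\psi$. By convexity, $w(z)\{u(zg)-u(z)\}\le\Psi(u(zg))-\Psi(u(z))$, and the right side integrates to zero. Hence
\begin{equation}\label{eq:rearr}
\int w(z)u(zg)\,dz\le\int wu\qquad\text{for all }g\in G.
\end{equation}
If $\nu$ is compound geometric, conditioning on the first step gives $u(z)=(1-\eps)f(z)+\eps\,\E u(z\zeta_1)$, with $\eps$ as in Definition \ref{def:memoryless}. Multiplying by $w$ and using \eqref{eq:rearr} yields $\int wu\le\int wf$. If $\nu_k\to\nu$ in total variation, then the corresponding functions $u_k$ converge to $u$ uniformly and in $L^1$. So the inequality extends to memoryless $\nu$.

Finally let $\nu=(1-\eps)\delta_{\id}+\eps\mu$ and $\zeta\sim\mu$. Then $u(z)=(1-\eps)f(z)+\eps\,\E f(z\zeta)$, and in particular $f\le u/(1-\eps)$. With $\tau=\eps/(1-\eps)$, inequality \eqref{eq:rearr} gives
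\[
\int wu\le(1-\eps)\int wf+\tau\int wu .
\]
The claim follows since $(1-\tau)/(1-\eps)=1-\tau^2$.
\end{proof}

\begin{remark}[Standard Split Conformal Prediction]\label{rem:split}
Consider classification under memoryless noise, and let $\tilde Y_{n+1}$ be a noisy version of the test label. Suppose that
\begin{equation}\label{eq:aligned}
\P\big(g\tilde Y_{n+1}\in\widehat C_n(X_{n+1})\big)<\P\big(\tilde Y_{n+1}\in\widehat C_n(X_{n+1})\big)\qquad\text{for all permutations }g\ne\id .
\end{equation}
Then the clean coverage is at least the noisy coverage. To see this, take $\Omega=G$ and $f(g)=\P(gY_{n+1}\in\widehat C_n(X_{n+1}))$, and let $\psi$ vanish at every value of $u$ except the largest. Unlike the dominance conditions in \cite{clarkson,sesia}, condition \eqref{eq:aligned} involves only the law of the observations.

Some condition is needed for the standard method. Let $X=(Y,U)$ with $U$ independent and uniform on $[0,1]$, and let $S(X,y)=U\one\{y=Y\}$. The split conformal set omits only the true label. Under uniform noise of level $\eps$, its clean miscoverage tends to $\alpha/(1-\eps+\eps/K)$ whenever this number is below one.
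\end{remark}

When the covariates are summarised by strata, Lemma \ref{lem:max} gives a guarantee with no condition and no correction term. Fix a finite partition of $\mathcal X$, for example by the predicted class and a bin of the model's confidence. Add a candidate $(X_{n+1},y)$ to the noisy sample. For $i\le n+1$, let $V_i$ be the number of other points with the same stratum and label as point $i$, divided by the number of points in its stratum. With $U$ independent and uniform on $[0,1]$, include $y$ if
\begin{equation}\label{eq:full}
\#\{i:V_i<V_{n+1}\}+U\,\#\{i:V_i=V_{n+1}\}>\alpha(n+1).
\end{equation}
This is an ordinary smoothed full conformal predictor, so it covers the noisy label with probability exactly $1-\alpha$ \cite{vgs}.

\begin{proposition}\label{prop:full}
In classification, the set \eqref{eq:full} is valid under all memoryless channels. The channel may differ between strata.
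\end{proposition}

\begin{proof}
Condition on $U$, on the strata of all $n+1$ points, and on the noisy labels outside the test stratum. Let that stratum have $n_0$ points, clean label law $f$ and noisy label law $u$. Its calibration label counts $N=(N_y)$ are multinomial with probabilities $u$. Let $\phi_y(N)$ indicate that $y$ is included.

Suppose $N_y=k>k'=N_{y'}$. Let $O$ count the points outside these two cells with $V_i\le k'/n_0$. The left side of \eqref{eq:full} is at least $O+k'+U(k+1)$ for the candidate $y$, and at most $O+U(k+k'+1)$ for the candidate $y'$. So $\phi_y(N)\ge\phi_{y'}(N)$.

Let $N'$ be $N$ with entries $y$ and $y'$ exchanged, and put $w(y)=\E\phi_y(N)$. Since the rule treats labels symmetrically,
\[
w(y)-w(y')=\sum_{N:\,N_y>N_{y'}}\{\P(N)-\P(N')\}\{\phi_y(N)-\phi_{y'}(N)\}.
\]
Every term is nonnegative when $u(y)\ge u(y')$. Thus $w=\psi(u)$ for a continuous nondecreasing $\psi$. Lemma \ref{lem:max}, with $\Omega=[K]$ and the action $(y,g)\mapsto g^{-1}y$, gives $\sum wf\ge\sum wu$. These two sums are the conditional clean and noisy coverages.
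\end{proof}

\subsection{Necessity of Memoryless Noise}\label{sec:necessity}

In this subsection $X$ is constant. We write $T^*f$ for the density of the noisy label when the clean label has density $f$, and extend $T^*$ linearly to bounded functions. We first show that an efficient procedure must concentrate on a level set of the noisy density.

\begin{lemma}\label{lem:oracle}
Let $(\hat\phi_n)$ be efficient and asymptotically valid in the absence of noise. Let the clean label have density $f$, and put $u=T^*f$. If $s>0$ and $\int_{\{u\ge s\}}u\ge1-\alpha$, then
\[
\limsup_n\P(Y_{n+1}\in\widehat C_n)\le\int_{\{u\ge s\}}f .
\]
\end{lemma}

\begin{proof}
There are $t\ge s$ and $\phi$ such that $\one\{u>t\}\le\phi\le\one\{u\ge t\}$ and $\int\phi u=1-\alpha$. Put $D_n=\int\hat\phi_nu-(1-\alpha)$. By efficiency,
\[
0\le\int\hat\phi_n(t-u)_+\le\int(\phi-\hat\phi_n)(u-t)=-D_n+t\{\size(\hat\phi_n)-\size(\phi)\}\le-D_n+o_\P(1).
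\]
So $(D_n)_+\to0$ in probability. The variables $D_n$ are bounded, and $\liminf\E D_n\ge0$ by validity without noise. Hence $D_n\to0$, and therefore $\int\hat\phi_n(t-u)_+\to0$, in probability. For every $M>0$,
\[
\int_{\{u<t\}}\hat\phi_nf\le M\int\hat\phi_n(t-u)_++\int_{\{u<t,\ f>M(t-u)\}}f .
\]
The last term vanishes as $M\to\infty$. So the left side tends to zero in probability and, being bounded, in mean.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Suppose that for every $\alpha\in(0,1/2]$ some efficient sequence is asymptotically valid both under $T$ and without noise. We show that $T$ is memoryless. By Lemma \ref{lem:oracle}, for every density $f$ and every $s>0$, with $u=T^*f$,
\begin{equation}\label{eq:level}
\int_{\{u\ge s\}}f\ge\int_{\{u\ge s\}}u\qquad\text{whenever the right side is at least }1/2 .
\end{equation}
(If the right side equals one, let $\alpha\to0$.)

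\emph{Step 1: in classification, $T$ is doubly stochastic.} Take $f$ uniform and $\alpha=1/2$. Validity under $T$ forces $\liminf\E\size(\hat\phi_n)\ge K/2$. If $u$ is not uniform, then for small $t>0$ the function $1/2+t(u-1/K)$ has size $K/2$ and noisy coverage above $1/2$. Scaling it down shows that $L_{1/2}<K/2$. As sizes are bounded by $K$, this contradicts efficiency.

\emph{Step 2: extension to signed functions.} In classification let $\mathcal F=\R^K$. In regression let $\mathcal F$ consist of the real trigonometric polynomials which are periodic for some rectangular lattice. Write $\langle\cdot\rangle$ for the average over $[K]$ or over a period. The operator $T^*$ maps $\mathcal F$ to itself, fixes constants, and preserves periods and averages. We claim that
\begin{equation}\label{eq:signed}
\big\langle(f-u)\one\{u>s\}\big\rangle\ge0\qquad\text{for all }f\in\mathcal F,\ s\in\R,\text{ where }u=T^*f .
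\end{equation}
By taking limits in $s$ from above, we may assume that $\{u=s\}$ is null. Since $\langle f-u\rangle=0$, the claim is then unchanged by the substitution $(f,s)\mapsto(af+b,as+b)$, for $a\ne0$ of either sign. We may therefore assume that $\min f>0$, that $\langle f\rangle=1$, and that $A=\{u>s\}$ satisfies $\langle\one_A\rangle\ge1/2$. The case $\langle\one_A\rangle=1$ is trivial. Otherwise $s>0$ and $\langle u\one_A\rangle>1/2$. In classification, \eqref{eq:signed} now follows from \eqref{eq:level} applied to $f/K$.

In regression, let $Q$ be a box made of $k$ periods in each direction, with volume $|Q|$. As $k\to\infty$,
\begin{equation}\label{eq:trunc}
\|T^*(f\one_Q)-u\one_Q\|_1\le\|f\|_\infty\,\E|Q\triangle(Q+\xi)|=o(|Q|).
\end{equation}
Since $s>0$ and $\{u=s\}$ is null, the set $\{T^*(f\one_Q)\ge s\}$ differs from $A\cap Q$ by volume $o(|Q|)$. Apply \eqref{eq:level} to the density $f\one_Q/|Q|$ at level $s/|Q|$, and let $k\to\infty$.

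\emph{Step 3: construction of the geometric steps.} Fix $t\in(0,1)$ and put $A_t=tI+(1-t)T^*$, so that $A_tf=u+t(f-u)$. If $A_tf\le0$, then \eqref{eq:signed} gives
\[
0\ge\big\langle(A_tf)\one\{u>0\}\big\rangle\ge\langle u_+\rangle ,
\]
and hence $u\le0$. Changing signs,
\begin{equation}\label{eq:pos}
A_tf\ge0\ \Longrightarrow\ T^*f\ge0\qquad(f\in\mathcal F).
\end{equation}
In particular $A_tf=0$ forces $T^*f=0$, and then $f=0$.

In classification, $A_t$ is thus invertible. The matrix $Q_t=T^*A_t^{-1}$ is nonnegative by \eqref{eq:pos}, and its rows and columns sum to one. Moreover
\[
A_t=t\{I-(1-t)Q_t\}^{-1}.
\]
So $tI+(1-t)T$ is represented by a compound geometric law. A subsequential limit of these laws as $t\to0$ represents $T$.

In regression, $T^*$ multiplies $e^{i\omega\cdot y}$ by $\varphi(\omega)=\E e^{-i\omega\cdot\xi}$. Since $A_t$ does not annihilate $\cos(\omega\cdot y)$, the function $t+(1-t)\varphi$ has no zero. Put $\varphi_t=\varphi/(t+(1-t)\varphi)$. For rational vectors $\omega_j$ and complex numbers $c_j$, there is $f\in\mathcal F$ with $A_tf=|\sum_jc_je^{i\omega_j\cdot y}|^2$. By \eqref{eq:pos},
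\[
\sum_{j,l}c_j\bar c_l\,\varphi_t(\omega_j-\omega_l)=T^*f(0)\ge0 .
\]
The function $\varphi_t$ is continuous and $\varphi_t(0)=1$. By Bochner's theorem, $\varphi_t(\omega)=\E e^{-i\omega\cdot\zeta}$ for some random vector $\zeta$. The identity $t+(1-t)\varphi=t/(1-(1-t)\varphi_t)$ shows that $t\delta_0+(1-t)\nu$ is compound geometric. Letting $t\to0$ completes the proof.
\end{proof}

Outside the memoryless class the failure can be complete, even for symmetric unimodal noise. The proof of the next result is in the Appendix.

\begin{proposition}\label{prop:gauss}
Let $d=1$ and $\nu=\mathcal N(0,\sigma^2)$ with $\sigma>0$. For every $\alpha\in(0,1/2]$ and $\eta>0$, there is a clean law under which every efficient sequence that is valid in the absence of noise has $\limsup_n\P(Y_{n+1}\in\widehat C_n)\le\eta$.
\end{proposition}

\section{Noise-Oblivious Conformal Prediction}\label{sec:nocp}

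We now start from an arbitrary score. Lemma \ref{lem:max} suggests relabelling or shifting the sets $C_q$ at random, with probabilities which increase with the resulting noisy coverage. The lemma needs monotonicity in the \emph{population} coverage. Empirical weights do not have this property, and there is no bound on the strength of the noise with which to control its inversion. We therefore sample from the population weights exactly.

\subsection{Exact Sampling from a Population Gibbs Distribution}

For $\theta\in(0,1]$ put $c_\theta=(1-e^{-\theta})/\cosh\theta$, so that $c_\theta\ge0.4\,\theta$.

\begin{lemma}\label{lem:gibbs}
Let $(H,\mu_0)$ be a probability space, let $v:H\times\mathcal Z\to[-1,1]$ be measurable, and let $\theta\in(0,1]$. Suppose we observe a Poisson process on $\mathcal Z$ with unknown finite intensity $2\Lambda$. There is an algorithm which either fails or returns a point of $H$. It succeeds with probability at least $\exp(-\theta^2\Lambda(\mathcal Z))$, and given success, its output has law proportional to
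\[
\exp\Big(c_\theta\int v(h,z)\,\Lambda(dz)\Big)\,\mu_0(dh).
\]
\end{lemma}

\begin{proof}
Put $\gamma=1-e^{-\theta}$ and $\kappa=1/\cosh\theta$. For the observed points $z_1,\dots,z_N$, let
\[
\ell_i(h)=\log(1+\gamma v(h,z_i))\in[-\theta,\theta].
\]
Let $\mu$ be the probability measure proportional to $\exp(\frac12\sum_i\ell_i)\mu_0$. The algorithm is as follows.
\begin{enumerate}[noitemsep,topsep=3pt]
\item Draw $h\sim\mu$, and put $t_i=\frac12\{\ell_i(h)+\int\ell_i\,d\mu\}$.
\item Draw independent signs with $\P(\sigma_i=\pm1)=e^{\pm t_i}/(2\cosh t_i)$, and put $\Xi=\frac12\sum_i\sigma_i\ell_i$.
\item Return $h$ with probability
$\displaystyle\prod_i\frac{\cosh t_i}{\cosh\theta}\cdot\frac{\exp(-\int\Xi\,d\mu)}{\int e^{-\Xi}\,d\mu}$, and fail otherwise.
\end{enumerate}
The last expression is at most one, by $|t_i|\le\theta$ and Jensen's inequality.

Put $a_\pm(h)=\prod_{i:\sigma_i=\pm1}(1+\gamma v(h,z_i))$ and $Z_\pm=\int a_\pm\,d\mu_0$. We have $\sum_i\sigma_it_i=\Xi(h)+\int\Xi\,d\mu$. So given the points, the probability of returning a value in $dh$ is
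\begin{equation}\label{eq:return}
2^{-N}\sum_\sigma\kappa^N\frac{e^{\Xi(h)}\mu(dh)}{\int e^{-\Xi}\,d\mu}
=2^{-N}\sum_\sigma\kappa^N\frac{a_+(h)}{Z_-}\,\mu_0(dh).
\end{equation}
This is an average over fair signs. Fair signs split the points into two independent Poisson processes of intensity $\Lambda$, with $N_+$ and $N_-$ points. The expectation of \eqref{eq:return} is therefore
\[
\E\Big[\frac{\kappa^{N_-}}{Z_-}\Big]\;\E\big[\kappa^{N_+}a_+(h)\big]\,\mu_0(dh)
=\E\Big[\frac{\kappa^{N_-}}{Z_-}\Big]\exp\Big((\kappa-1)\Lambda(\mathcal Z)+\kappa\gamma\int v(h,\cdot)\,d\Lambda\Big)\mu_0(dh).
\]
As $\kappa\gamma=c_\theta$, the output has the stated law.

Replacing $\sigma$ by $-\sigma$ inverts $Z_+/Z_-$, and $x+1/x\ge2$. Hence the total mass of \eqref{eq:return} is at least $\kappa^N$. Finally, $\E\kappa^N=\exp(-2(1-\kappa)\Lambda(\mathcal Z))$ and $1-\kappa\le\theta^2/2$.
\end{proof}

For finite $H$, the algorithm takes $O((N+1)|H|)$ arithmetic operations.

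\subsection{Classification}

We allow part of the noise to be known. Suppose that $Y'=\xi Y$ with $\xi\sim\nu$ unknown, and that $\tilde Y$ is obtained from $Y'$ by a known invertible channel $T_0$. The default is $T_0=I$. Put
\[
F(q)=\P(S(X,Y')\le q),\qquad B=\max_j\sum_y|(T_0^{-1})_{jy}| .
\]
We remove $T_0$ by a randomised form of the usual unbiased correction \cite{natarajan}. Replace each observation $(X,\tilde Y)$ by a triple $(X,Y^*,W)$, as follows. If $\tilde Y=j$, then with probability $|(T_0^{-1})_{jy}|/B$ set $Y^*=y$ and $W=\operatorname{sign}(T_0^{-1})_{jy}$. With the remaining probability set $Y^*=j$ and $W=0$. For bounded $h$,
\begin{equation}\label{eq:unbiased}
B\,\E[Wh(X,Y^*)]=\E h(X,Y').
\end{equation}
When $T_0=I$ we simply have $B=W=1$ and $Y^*=\tilde Y$.

The procedure has a parameter $p\in[1/K,1]$, meant as an upper bound on the label frequencies. Validity does not depend on it, and $p=1$ is always a correct bound. Set
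\begin{gather*}
m=\lfloor n/3\rfloor,\qquad e_n=B\sqrt{2\log(4n)/m},\qquad J=\lceil\log_2n\rceil,\qquad R=\lceil3\log(nKJ)\rceil,\\
b=\frac m{4JR},\qquad\theta=\min\{1,(bp)^{-1/2}\},\qquad\beta=\frac{c_\theta b}B,\qquad\rho=\frac{K\log K+\log(nJ)}\beta .
\end{gather*}
To \emph{abstain} means to return $\mathcal Y$. The procedure abstains if $n<3/\alpha$. Otherwise it takes three disjoint parts of the sample, each of size $m$.

\paragraph{Step 1: threshold.} On the first part compute $\hat F(q)=\frac Bm\sum_lW_l\one\{S(X_l,Y_l^*)\le q\}$. Let $\hat q$ be the least real $q$ with
\[
\hat F(q)\ge1-\alpha+e_n+\rho+3/n,
\]
and abstain if there is none. Write $C=C_{\hat q}$. Each map $g:[K]\to[K]$, not necessarily a permutation, defines a candidate
\[
C^g(x)=\{y:g(y)\in C(x)\}.
\]
Its coverage of $Y'$ is $u(g)=\sum_yM_{g(y),y}$, where $M_{iy}=\P(i\in C(X),Y'=y)$. The full set and the empty set are two further candidates, with $u=1$ and $u=0$.

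\paragraph{Step 2: sizes.} Let $\hat s_i$ be the frequency of $i\in C(X)$ in the second part, and let $\hat s(g)=\sum_y\hat s_{g(y)}$. The full and empty sets have $\hat s=K$ and $\hat s=0$. Abstain if $\hat s(\id)=0$. Otherwise define the relative size $r(g)=\hat s(g)/\hat s(\id)$.

\paragraph{Step 3: relabelling.} Start with $(\lambda_-,g_-)=(0,\text{full})$ and $(\lambda_+,g_+)=(1,\text{empty})$. In each of $J$ rounds, put $\lambda=(\lambda_-+\lambda_+)/2$ and draw a map $g$ with probability proportional to
\begin{equation}\label{eq:gibbs}
\exp\big(\beta\{u(g)-\lambda r(g)\}\big).
\end{equation}
Replace $(\lambda_-,g_-)$ by $(\lambda,g)$ if $r(g)\ge1$, and replace $(\lambda_+,g_+)$ otherwise. At the end, return the mixture $\hat\phi_n=a_-C^{g_-}+a_+C^{g_+}$, where $a_-+a_+=1$ and $a_-r(g_-)+a_+r(g_+)=1$.

\medskip
It remains to say how to draw from \eqref{eq:gibbs}, under which the values $g(y)$ are independent. Take $JR$ successive batches from the third part, with independent Poisson$(2b)$ sizes, and abstain if their total size exceeds $m$. Each round receives $R$ batches. To draw $g(y)$, apply Lemma \ref{lem:gibbs} to the points of a batch which have $Y^*=y$ and $W\ne0$, with
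\[
H=[K],\qquad\mu_0(i)\propto e^{-\beta\lambda\hat s_i/\hat s(\id)},\qquad v\big(i,(X,Y^*,W)\big)=W\one\{i\in C(X)\}.
\]
Use the first success among the $R$ batches, and abstain if there is none. By \eqref{eq:unbiased}, the exponent in the lemma is $\beta M_{iy}$. Different labels use independent Poisson processes, so the resulting map has law \eqref{eq:gibbs}. The running time is polynomial in $n$ and $K$.

\begin{theorem}\label{thm:class}
For every score, clean law, $n$, $p$ and $\nu$, the procedure satisfies
\[
\P\big(Y_{n+1}\in\widehat C_n(X_{n+1})\big)\ge\chi(\nu)(1-\alpha).
\]
Suppose moreover that $\P(Y^*=y,W\ne0)\le p$ for all $y$. Let $\Delta_n=cBK\sqrt{p/n}\,\log^2(nK)$, where $c$ is a sufficiently large universal constant. Then for every real $q$ with $F(q)\ge1-\alpha+\Delta_n$, with probability at least $1-11/n$,
\[
\size(\hat\phi_n)\le(1+\Delta_n)\size(C_q).
\]
\end{theorem}

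The quantity $\Delta_n$ does not depend on the strength of the unknown noise. For $T_0=I$ and $p=O(1/K)$, it is of order $\sqrt{K/n}\,\log^2(nK)$. By \eqref{eq:chi}, the coverage is at least $1-\alpha$ under memoryless noise. Under any doubly stochastic channel with diagonal entries at least $1-\eps>1/2$, it is at least $(1-\alpha)\{1-\eps^2/(1-\eps)^2\}$. This exceeds the bound $1-\alpha/(1-\eps)$ of \cite{barber} when $0<\eps<\alpha$.

\begin{example}[Uniform Noise of Uncertain Level]
Suppose the noise is uniform, and its level $\eps$ is known only to be at least $\eps_0<1$. It is then the composition of an unknown uniform channel with the uniform channel $T_0$ of level $\eps_0$, for which $B\le(1+\eps_0)/(1-\eps_0)$. The function $F$ is the corrected coverage which CRCP estimates when run with level $\eps_0$. So, up to $\Delta_n$, NOCP achieves the reduction in size which that correction aims for. It stays valid for all $\eps\ge\eps_0$, and also when the unknown part is any other memoryless channel.
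\end{example}

\begin{proof}[Proof of Theorem \ref{thm:class}]
\emph{Threshold.} Assume $n\ge3/\alpha$. The function $\hat F/B$ is the difference of two empirical sub-distribution functions, and $\E\hat F=F$ by \eqref{eq:unbiased}. The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} bounds the probability that either one deviates uniformly by more than $t$ by $2e^{-2mt^2}$. Hence the event $\mathcal E=\{\sup|\hat F-F|\le e_n\}$ has probability at least $1-1/n$. On $\mathcal E$, if $\hat q$ exists,
\begin{equation}\label{eq:margin}
u(\id)=F(\hat q)\ge1-\alpha+\rho+3/n .
\end{equation}
Also on $\mathcal E$, if $F(q)\ge1-\alpha+2e_n+\rho+3/n$, then $\hat q$ exists and $\hat q\le q$.

\emph{Coverage.} Condition on the first two parts. Since $(1-1/n)(1-\alpha+1/n)\ge1-\alpha$, it suffices to prove conditional coverage at least $\chi(\nu)(1-\alpha+1/n)$ on $\mathcal E$. We may assume that Steps 1 and 2 do not abstain.

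Extend the third part to an infinite sample. Consider the ideal procedure which uses the same $JR$ batches, and uses further independent batches whenever all $R$ attempts fail. Its draws have exactly the law \eqref{eq:gibbs}, given the past. The actual procedure either agrees with it or abstains, so it is enough to treat the ideal one.

We first bound the coverage of $Y'$. In each round, any map which violates
\begin{equation}\label{eq:lagr}
u(g)\ge u(\id)-\rho+\lambda\{r(g)-1\}
\end{equation}
has probability at most $e^{-\beta\rho}$, by comparison with $\id$. So \eqref{eq:lagr} holds in all rounds, except with probability at most $JK^Ke^{-\beta\rho}=1/n$. It also holds for the two initial pairs. When it holds for both final pairs,
\[
a_-u(g_-)+a_+u(g_+)\ge u(\id)-\rho-(\lambda_+-\lambda_-)\,a_+\{1-r(g_+)\}\ge u(\id)-\rho-1/n .
\]
With \eqref{eq:margin}, this gives
\begin{equation}\label{eq:noisycov}
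\E[a_-u(g_-)+a_+u(g_+)]\ge1-\alpha+1/n .
\end{equation}

We now pass to the clean label. Let $f(g)=\P(Y\in C^g(X))$. The group $G$ acts on maps by composition on the right, and $u(g)=\E f(g\circ\xi)$. The relative size $r$ is constant on each orbit. Therefore the orbits of the $J$ drawn maps determine every $\lambda$, the rounds which supply $g_\pm$, and the weights $a_\pm$.

The joint probability of the draws $g_1,\dots,g_J$ is thus $\prod_je^{\beta u(g_j)}$ times a function of their orbits. Given all the orbits, each $g_j$ has law proportional to $e^{\beta u}$ on its own orbit. Lemma \ref{lem:max}, applied to that orbit with counting measure, gives
\[
\E[f(g_j)\mid\text{orbits}]\ge\chi(\nu)\,\E[u(g_j)\mid\text{orbits}].
\]
For the full and empty sets, $f=u$. Together with \eqref{eq:noisycov}, this proves the coverage bound.

\emph{Size.} We may assume $\Delta_n\le\alpha$, since otherwise no $q$ qualifies. Note that $JR=O(\log^2(nK))$ and $Kp\ge1$. For large $c$ it follows that $n\ge3/\alpha$ and $bp\ge1$. Then $\beta\ge0.4\sqrt{b/p}/B$, and so $2e_n+\rho+3/n\le\Delta_n$. Hence $\hat q\le q$ on $\mathcal E$.

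The total batch size is Poisson$(m/2)$. By Chebyshev's inequality it exceeds $m$ with probability at most $2/m\le8/n$. Each attempt succeeds with probability at least $e^{-\theta^2bp}=e^{-1}$. So the probability that some label fails $R$ times in some round is at most $KJ(1-e^{-1})^R\le1/n$.

Let $s_i=\P(i\in C(X))$, $x=\log(2Kn)$ and $t=\sqrt{Kx/m}$. For large $c$ we have $13t\le\Delta_n\le1/2$. By Bernstein's inequality, with probability at least $1-1/n$,
\[
|\hat s_i-s_i|\le\sqrt{2s_ix/m}+2x/(3m)\le t(s_i+2/K)\qquad\text{for all }i .
\]
Summing gives $|\hat s(g)-\size(C^g)|\le t\{\size(C^g)+2\}$ for every candidate. On $\mathcal E$ we have $\size(C)\ge F(\hat q)\ge1/2$, so that $\hat s(\id)>0$. The choice of $a_\pm$ now yields
\[
(1-t)\size(\hat\phi_n)\le\hat s(\id)+2t\le(1+9t)\size(C).
\]
Thus $\size(\hat\phi_n)\le(1+13t)\size(C_q)$, outside events of total probability at most $11/n$.
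\end{proof}

The rate $\sqrt{K/n}$ cannot be improved, even for sets of at most two labels. The proof is in the Appendix.

\begin{proposition}\label{prop:lower}
Let $n\ge K\ge4$ and $\alpha\le1/3$, and put $\Delta=\frac{\alpha^2}{24}\sqrt{\lfloor K/4\rfloor/n}$. There are a covariate space and a set-valued function $C$ on it with the following property. For every procedure which is valid under all memoryless channels, there is a law $\tilde\pi$ of the observations, with all label probabilities at most $2/K$, such that
\[
\P(\tilde Y\in C(X))\ge1-\alpha+\Delta\qquad\text{and}\qquad\E\size(\hat\phi_n)\ge(1+\Delta)\size(C).
\]
\end{proposition}

\subsection{Regression}

In regression we shift the sets, which does not change their size. Assume that every $C_q(x)$, $q\in\R$, has diameter at most $D$ in the maximum norm. This can be arranged by setting the score to $+\infty$ outside a large cube around a point prediction; the response itself may be unbounded. Fix $\eta>0$ and put
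\[
C_q^\eta(x)=C_q(x)+(-\eta,\eta)^d,\qquad H=[-D-\eta,D+\eta]^d,\qquad\Gamma=(1+D/\eta)^d .
\]
We assume that the enlarged sets are jointly measurable in $(x,y)$. Keep $m$ and $e_n$ as above, with $B=1$, and now set
\[
R=\lceil3\log n\rceil,\qquad b=\frac m{4R},\qquad\theta=\min\{1,b^{-1/2}\},\qquad\beta=c_\theta b,\qquad\rho=\frac{\log(n\Gamma)}\beta .
\]
The procedure abstains if $n<3/\alpha$. Otherwise it computes $\hat q$ by Step 1, with $W=1$ and $Y^*=\tilde Y$, so that $F(q)=\P(S(X,\tilde Y)\le q)$. It takes $R$ batches of Poisson$(2b)$ size from the third part. To each it applies Lemma \ref{lem:gibbs}, with $\mu_0$ uniform on $H$ and
\[
v\big(h,(x,y)\big)=\one\{y+h\in C_{\hat q}^\eta(x)\}.
\]
With $\hat h$ the first success, it returns $\widehat C_n(x)=C^\eta_{\hat q}(x)-\hat h$. It abstains if the total batch size exceeds $m$ or all attempts fail.

\begin{theorem}\label{thm:reg}
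For every such score, every clean law, every $n$ and every noise law $\nu$,
\[
\P\big(Y_{n+1}\in\widehat C_n(X_{n+1})\big)\ge\chi(\nu)(1-\alpha).
\]
Let $\Delta_n=c\log(n\Gamma)\sqrt{\log n/n}$, where $c$ is a sufficiently large universal constant. For every real $q$ with $F(q)\ge1-\alpha+\Delta_n$, with probability at least $1-10/n$ we have $\widehat C_n(x)\subseteq C_q^\eta(x)-\hat h$ for all $x$.
\end{theorem}

For intervals on the line one may take $\eta=D/n$. The enlargement then adds length $2D/n$, and $\Delta_n=O(n^{-1/2}\log^{3/2}n)$.

\begin{proof}
As in the proof of Theorem \ref{thm:class}, condition on the first part, work on $\mathcal E$, and pass to the ideal procedure. For $h\in\R^d$ put
\[
f(h)=\P(Y+h\in C^\eta_{\hat q}(X)),\qquad u(h)=\P(\tilde Y+h\in C^\eta_{\hat q}(X))=\E f(h+\xi).
\]
The function $f$ is integrable, as $\int f\le(D+2\eta)^d$. The ideal $\hat h$ has density $e^{\beta u}\one_H/Z$, where $Z=\int_He^{\beta u}$. Since $u\ge F(\hat q)$ on $(-\eta,\eta)^d$, we have $Z\ge(2\eta)^de^{\beta F(\hat q)}$.

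Put $s=F(\hat q)-\rho$, so that $s\ge1-\alpha+3/n>1/2$ as in \eqref{eq:margin}. For $h\notin H$, the events $\tilde Y\in C_{\hat q}(X)$ and $\tilde Y+h\in C_{\hat q}^\eta(X)$ are disjoint. Hence $u(h)\le1-F(\hat q)<s$ outside $H$. It follows that
\[
w=(e^{\beta u}-e^{\beta s})_+/Z
\]
lies below the density of $\hat h$ on all of $\R^d$. It vanishes where $u\le s$, and
\[
\int w\ge1-|H|e^{\beta s}/Z\ge1-\Gamma e^{-\beta\rho}=1-1/n .
\]
Lemma \ref{lem:max} with $\Omega=\R^d$ gives
\[
\E f(\hat h)\ge\int wf\ge\chi(\nu)\int wu\ge\chi(\nu)\,s\,(1-1/n)\ge\chi(\nu)(1-\alpha+1/n),
\]
which proves the coverage bound.

For the second claim we may assume $\Delta_n\le\alpha$. For large $c$ this gives $n\ge3/\alpha$, $b\ge1$ and $2e_n+\rho+3/n\le\Delta_n$. So $\hat q\le q$ on $\mathcal E$. The total batch size exceeds $m$ with probability at most $8/n$, and all attempts fail with probability at most $(1-e^{-1})^R\le1/n$.
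\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem \ref{thm:main} identifies the channels against which a prediction set can be protected at no asymptotic cost, with no knowledge of the channel and no assumption on the model. To our knowledge, neither this characterisation nor a procedure with these guarantees was previously available.

Einbinder et al.\ \cite{einbinder} asked when conformal prediction may ignore label noise. Their general criterion is stochastic dominance between clean and noisy scores. They verify it for order-preserving noise when the classifier ranks the labels correctly at every $x$. They also verify it for symmetric noise when the response is conditionally symmetric and unimodal and the interval contains the median. Leclerc and Seiler \cite{leclerc} use a similar ranking assumption. These results allow instance-dependent noise, and the regression result allows Gaussian noise, so they are not contained in ours. It is also shown in \cite{einbinder} that any noise which changes the label distribution defeats the standard method for some score. Theorems \ref{thm:class} and \ref{thm:reg} show that under memoryless noise such a score can be repaired at vanishing cost.

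The corrections in \cite{sesia,clarkson,penso,bortolotti} use a channel which is known or is estimated with the help of clean data. With that information they can produce sets smaller than $L_\alpha(\tilde\pi)$, as NOCP can when $T_0\ne I$. For known uniform noise, the correction in \cite{penso} does not grow with $K$. Proposition \ref{prop:lower} shows that a factor $\sqrt K$ is unavoidable when the channel is only known to be memoryless. In regression, \cite{cohen} estimates the clean threshold by deconvolution, and \cite{guille} obtains reduced coverage for noise-free outputs. Contamination of the whole pair $(X,Y)$, as in \cite{barber,clarkson,wang,zhang}, is a more general model than ours.

Our mathematical ingredients have several sources. The equivalence between maximum principles and resolvents goes back to Hunt \cite{hunt}, and Step 3 in the proof of Theorem \ref{thm:main}(b) adapts that idea. Inequalities like the memoryless case of Lemma \ref{lem:max} appear in \cite{brezis}. Inverse $M$-matrices, including the ultrametric matrices of Example \ref{ex:hier}, are treated in \cite{dms}, and geometric infinite divisibility was introduced in \cite{kmm}. Condition \eqref{eq:aligned} resembles Neyman's unbiasedness of confidence sets. Exact sampling from exponential weights with unknown means was used in mechanism design by Dughmi et al.\ \cite{dughmi}, with a sample complexity polynomial in the number of alternatives. Lemma \ref{lem:gibbs} uses the familiar Poisson product estimator \cite{beskos}, and removes this dependence by sharing one sample between all alternatives.

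Several questions remain. The constants in Section \ref{sec:nocp} are not optimised, and we report no experiments. At moderate sample sizes NOCP may abstain, and Proposition \ref{prop:full} is then the more usable result. Theorem \ref{thm:main}(b) rules out each non-memoryless channel at some level $\alpha$; for one fixed level, the class of harmless channels may be larger. Finally, it would be useful to know the exact price of unknown noise outside the memoryless class, and how far the channel may depend on the covariates.

\begin{thebibliography}{99}\small
\bibitem{barber} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas and R.~J. Tibshirani. Conformal prediction beyond exchangeability. \emph{Ann. Statist.} 51, 2023.
\bibitem{beskos} A.~Beskos, O.~Papaspiliopoulos, G.~O. Roberts and P.~Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 2006.
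\bibitem{bortolotti} T.~Bortolotti, Y.~X.~R. Wang, X.~Tong, A.~Menafoglio, S.~Vantini and M.~Sesia. Noise-adaptive conformal classification with marginal coverage. arXiv:2501.18060.
\bibitem{brezis} H.~Brezis and W.~A. Strauss. Semi-linear second-order elliptic equations in $L^1$. \emph{J. Math. Soc. Japan} 25, 1973.
\bibitem{clarkson} J.~Clarkson, W.~Xu, M.~Cucuringu, Y.~Swan and G.~Reinert. Split conformal prediction under data contamination. arXiv:2407.07700.
\bibitem{cohen} Y.~Cohen, J.~Goldberger and T.~Tirer. Efficient conformal prediction for regression models under label noise. arXiv:2509.15120.
\bibitem{dms} C.~Dellacherie, S.~Mart\'inez and J.~San Mart\'in. \emph{Inverse $M$-Matrices and Ultrametric Matrices}. Springer, 2014.
\bibitem{dughmi} S.~Dughmi, J.~Hartline, R.~Kleinberg and R.~Niazadeh. Bernoulli factories and black-box reductions in mechanism design. \emph{J. ACM} 68, 2021.
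\bibitem{einbinder} B.-S. Einbinder, S.~Feldman, S.~Bates, A.~N. Angelopoulos, A.~Gendler and Y.~Romano. Label noise robustness of conformal prediction. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem{guille} C.~Guille-Escuret and E.~Ndiaye. From conformal predictions to confidence regions. arXiv:2405.18601.
\bibitem{huber} P.~J. Huber. Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 1964.
\bibitem{hunt} G.~A. Hunt. Markoff processes and potentials II. \emph{Illinois J. Math.} 1, 1957.
\bibitem{kmm} L.~B. Klebanov, G.~M. Maniya and I.~A. Melamed. A problem of Zolotarev and analogs of infinitely divisible and stable distributions in a scheme for summing a random number of random variables. \emph{Theory Probab. Appl.} 29, 1985.
\bibitem{leclerc} J.~Leclerc and C.~Seiler. Conformal inference of a cell population with data-derived labels. arXiv:2612.33341.
\bibitem{massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.} 18, 1990.
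\bibitem{natarajan} N.~Natarajan, I.~S. Dhillon, P.~Ravikumar and A.~Tewari. Learning with noisy labels. \emph{NeurIPS}, 2013.
\bibitem{penso} C.~Penso, J.~Goldberger and E.~Fetaya. Conformal prediction of classifiers with many classes based on noisy labels. \emph{COPA}, 2025.
\bibitem{sadinle} M.~Sadinle, J.~Lei and L.~Wasserman. Least ambiguous set-valued classifiers with bounded error levels. \emph{J. Amer. Statist. Assoc.} 114, 2019.
\bibitem{ssv} R.~L. Schilling, R.~Song and Z.~Vondra\v cek. \emph{Bernstein Functions}, 2nd ed. De Gruyter, 2012.
\bibitem{sesia} M.~Sesia, Y.~X.~R. Wang and X.~Tong. Adaptive conformal classification with noisy labels. \emph{J. R. Stat. Soc. B} 87, 2025.
\bibitem{vgs} V.~Vovk, A.~Gammerman and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{wang} C.~Wang. When does trimming help conformal prediction? A retained-law diagnostic under calibration contamination. arXiv:2605.06204.
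\bibitem{zhang} X.~Zhang, B.~Zhang and L.~He. Split conformal interval length under Huber contamination. arXiv:2610.15458.
\end{thebibliography}

\appendix
\section{Further Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Attach an independent uniform variable $U$ to every covariate, and write $X'=(X,U)$. Integrating out the uniform variable of the test point changes neither coverage nor size. Fix a countable algebra which generates the $\sigma$-field of $X'$. Call a set \emph{simple} if it is a finite union of products $A\times Q$, where $A$ is in this algebra and $Q$ is a single label or a half-open dyadic cube. Enumerate the simple sets.

For every $\tilde\pi$ and $t>0$, some simple set has noisy coverage above $1-\alpha$ and size at most $L_\alpha(\tilde\pi)+t$. Indeed, $L_\alpha$ is finite and convex in $\alpha\in(0,1)$, hence continuous. So some $\phi$ has coverage above $1-\alpha$ and size at most $L_\alpha+t/2$. The set $\{U\le\phi(X,y)\}$ has the same coverage and size. Restrict it to a large bounded union $\mathcal Y_0$ of cubes or labels. Then approximate it by simple sets within $\mathcal Y_0$, with respect to the sum of the coverage measure and the size measure, which is finite there.

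Let $\mathcal C_n$ consist of the first $n$ simple sets. In regression, keep only those whose sections lie in $[-\log n,\log n]^d$ and are built from cubes of side at least $1/\log n$. Each simple set belongs to $\mathcal C_n$ for all large $n$. On the first half of the sample, choose $C\in\mathcal C_n$ of least empirical size, subject to empirical coverage at least $1-\alpha+n^{-1/4}$. Abstain if there is no such set, or if $n<4$.

On the second half, run NOCP with the score which is $0$ on $C$ and $+\infty$ elsewhere. Use $T_0=I$ and $p=1$ in classification, and $D=2\log n$ and $\eta=1/n$ in regression. Theorems \ref{thm:class} and \ref{thm:reg}, applied conditionally on the first half, give validity under all memoryless channels.

By Hoeffding's inequality and a union bound, the empirical coverages and sizes have error $o_\P(n^{-1/4})$, uniformly over $\mathcal C_n$. Hence $\size(C)\le L_\alpha(\tilde\pi)+o_\P(1)$. Moreover, with probability tending to one, $C$ has noisy coverage at least $1-\alpha+n^{-1/4}/2$. The size bounds of the two theorems then apply with $q=0$. In regression, each section of $C$ is a disjoint union of cubes of side at least $1/\log n$, so the enlargement multiplies its volume by at most $(1+2\log n/n)^d$. In both settings, with probability tending to one, the output has size at most $(1+o(1))\size(C)$. This proves efficiency.
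\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
By Lemma \ref{lem:oracle}, it suffices to find a clean density and an upper level set of the noisy density with noisy mass at least $1-\alpha$ and clean mass at most $\eta$. The existence of such a pair is invariant under rescaling, so we may take $\sigma$ as large as we wish.

Fix $k\ge2$ with $4/k<\eta$. The Fej\'er kernel
\[
\Phi_k(y)=\sum_{|j|<k}(1-|j|/k)e^{2\pi ijy}
\]
is nonnegative, has period one and mean one, and vanishes at $1/k,\dots,(k-1)/k$. Choose $\tau\in(0,1/3)$ with $\langle\one\{\Phi_k\le3\tau\}\rangle<\alpha$. As $l\to\infty$, the density $\Phi_l(ky)$ on the circle converges weakly to the uniform law on $\{0,1/k,\dots,(k-1)/k\}$. Choose $l$ so that it gives mass at most $2/k$ to $\{\Phi_k\ge\tau\}$.

Put $\gamma_j=\exp(-2\pi^2\sigma^2j^2)$ and $a=\gamma_{k-1}/k^2$, and define
\[
f(y)=\Big(1-\frac1k\Big)\Phi_l(ky)+\frac1k+a\sum_{0<|j|<k}\Big(1-\frac{|j|}k\Big)\gamma_j^{-1}e^{2\pi ijy}.
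\]
The last term is less than $1/k$ in absolute value, so $f>0$ and $\langle f\rangle=1$. The function $u=T^*f$ satisfies
\[
\|u-1-a(\Phi_k-1)\|_\infty\le l\gamma_k .
\]
For large $\sigma$ the right side is less than $a\tau$. With $s=1+a(2\tau-1)$ and $A=\{u>s\}$, we then have
\[
\{\Phi_k>3\tau\}\subseteq A\subseteq\{\Phi_k>\tau\}.
\]
As $A$ is an upper level set of $u$, this gives $\langle u\one_A\rangle\ge\langle\one_A\rangle>1-\alpha$, while $\langle f\one_A\rangle\le4/k<\eta$. The trigonometric polynomial $u$ is not constant, so $\{u=s\}$ is null. Restricting $f$ to a large number of periods and normalising, as in \eqref{eq:trunc}, gives the required density.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Put $k=\lfloor K/4\rfloor$ and $\gamma=\frac\alpha6\sqrt{k/n}$, so that $\Delta=\alpha\gamma/4$ and $\gamma\le1/36$. Let $X=(J,I,U)$ be uniform on $[k]\times\{0,1\}\times[0,1]$. Assign disjoint pairs of labels $\{a_{ji},b_{ji}\}$ to the cells $(j,i)$.

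For $\omega\in\{0,1\}^k$, call the cell $(j,i)$ \emph{informative} if $i=\omega_j$. Under $\tilde\pi_\omega$, the observed label in cell $(j,i)$ is independent of $U$. It equals $a_{ji}$ with probability $1/2+\gamma$ in an informative cell and $1/2$ in any other cell, and otherwise it equals $b_{ji}$. All label probabilities are at most $(1/2+\gamma)/(2k)\le2/K$.

Let $C(X)=\{a_{JI}\}$ if $U\le2\alpha+\alpha\gamma$, and $C(X)=\{a_{JI},b_{JI}\}$ otherwise. Its size is $2-2\alpha-\alpha\gamma$. Under every $\tilde\pi_\omega$, its noisy miscoverage is $\alpha(1+\gamma/2)(1-\gamma)\le\alpha-2\Delta$.

Now fix a valid procedure and draw $\omega$ uniformly. Let $A_1$ and $B_1$ be the probabilities that the procedure omits $a_{JI}$ and $b_{JI}$, given that the test cell is informative. Define $A_0$ and $B_0$ likewise for an uninformative test cell. The laws of the sample under two vectors $\omega$ which differ in one coordinate have Kullback--Leibler divergence
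\[
\frac n{2k}\,\gamma\log\frac{1+2\gamma}{1-2\gamma}\le\frac{4n\gamma^2}k .
\]
By Pinsker's inequality their total variation distance is at most $\alpha/4$. Flipping the coordinate of the test cell therefore gives $|A_1-A_0|\le\alpha/4$ and $|B_1-B_0|\le\alpha/4$.

Put $E=(A_0+B_0+A_1+B_1)/2$ and $z=B_1-A_1$. Validity in the absence of noise, averaged over $\omega$, gives
\[
E\le2\alpha+\gamma z .
\]
The same law $\tilde\pi_\omega$ also arises if the clean label in every uninformative cell is $b_{ji}$, and the channel redraws uniformly within the pairs of these cells and leaves all other labels unchanged. This channel is memoryless by Example \ref{ex:hier}. Validity under it gives
\[
E\le2\alpha+\gamma z-(B_0-A_0)/2\le2\alpha+\gamma z-(z-\alpha/2)/2 .
\]
Use the first bound if $z\le\alpha/2$ and the second otherwise. In both cases $E\le2\alpha+\alpha\gamma/2$. The expected size of the procedure, averaged over $\omega$, is thus at least
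\[
2-E\ge\size(C)+2\Delta\ge(1+\Delta)\size(C).
\]
For some $\omega$ the expected size is at least this average.
\end{proof}

\end{document}
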